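# JOINT DENSITY ESTIMATES AND MARKOV SEQUENCES OF ORDER $m$

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Rosenblatt [10] showed that kernel estimates of the density of one observation, or of two successive observations, from a suitably mixing sequence behave as they would under independent sampling. He remarked that this extends to the joint density of any fixed number of the variables. Best rates for the one step transition density have since been studied in several papers [3, 6, 11]. We ask how far the kernel estimate of a joint density, at an arbitrary finite set of times, can be improved when the sequence is Markov of order $m$. The sequence is assumed to take values in $[0,1]$ and to have a transition density of Hölder smoothness $s$ that is bounded away from zero. The order, the smoothness and the bounds are known.

We find the exact order of the minimax mean square error at an interior point with distinct coordinates. It depends on two integers. The first, $D$, is the largest number of the given times among any $m+1$ consecutive times. The second, $R$, is defined in §3 and records how such stretches of time can overlap. The order is

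$$n^{-2s/(2s+D)}\quad\text{if } R=1,\qquad (\log n)^{R}\,(n\log n)^{-2s/(2s+D)}\quad\text{if } R\ge2. \tag{1}$$

For example, take $s=2$ and the three times $0,\ m+1,\ 2m+2$. The kernel estimate gives $n^{-4/7}$. The best possible order is

$$n^{-4/5}\ \ (m\le10),\qquad n^{-4/5}(\log n)^{6/5}\ \ (11\le m\le30),\qquad n^{-4/5}(\log n)^{11/5}\ \ (m\ge31).$$

The gain in the power of $n$ is of a familiar kind. Such gains occur under mixed smoothness [1, 5], and for fully observed Markov random fields, where the largest clique gives the effective dimension [14]. The main point here is the logarithm, which appears at sharp thresholds and whose power then rises in steps. The lower bound builds on the random perturbations used for quadratic and bilinear functionals in [2, 9]. The upper bound uses hyperbolic cross expansions [5], products of empirical matrices in the spirit of [8], and a nonlinear extrapolation in the Hardy spaces $H^p$ with $p\le1$.

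## 2 REMARKS ON KERNEL ESTIMATES

Write $s=s_0+\gamma$ with $s_0\ge0$ an integer and $0<\gamma\le1$. For a function on a cube, let $\|g\|_s$ be the largest of the supremum norms of its derivatives of orders $0,\dots,s_0$ and the $\gamma$-Hölder constants of those of order $s_0$. With a suitable kernel and bandwidth $b$, the usual estimate of an $r$-variate density has bias $O(b^s)$ and variance of order $(nb^r)^{-1}$. Balancing the two gives a mean square error of order

$$n^{-2s/(2s+r)}. \tag{2}$$

We shall need a separate bandwidth for each coordinate. A dyadic interval or cube has *level* $j$ if its side is $2^{-j}$. Let $P_j(x,y)$ be the kernel of the orthogonal projection in $L^2[0,1]$ onto the functions that are polynomials on each interval of level $j$. The degree is bounded by a fixed number, at least $s_0$, to be chosen in §4. For $j\ge1$ put $\Delta_j=P_j-P_{j-1}$. By scaling,

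$$\int|P_j(x,y)|\,dy\le C,\qquad \int P_j(x,y)^2dy\le C2^j, \tag{3}$$

and the same holds for $\Delta_j$. For fixed $x$ the functions $\Delta_j(x,\cdot)$ are orthogonal. Each vanishes outside the interval of level $j-1$ containing $x$ and annihilates polynomials of the chosen degree. Taylor's formula therefore gives

$$\Big|\int\Delta_j(x,y)g(y)\,dy\Big|\le C\min\big\{2^{-sj}\|g\|_s,\ 2^{-s_0j}\sup|g^{(s_0)}|\big\}. \tag{4}$$

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the unknown density. Logarithms are to base 2, and $n$ is taken large.

## 3 THE MARKOV ASSUMPTION AND THE SET OF TIMES

Fix $m\ge1$, $s>0$ and $L>1$. Let $\mathscr M$ be the class of stationary Markov sequences of order $m$ on $[0,1]$ whose transition density $p(y_m\mid y_0,\dots,y_{m-1})$ satisfies

$$p\ge1/L,\qquad \|p\|_s\le L .$$

Let $T$ be a set of $r$ integers and $f_T$ the joint density of $X_T=(X_t,\ t\in T)$. The quantity to be determined is

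$$\mathscr E_n(x)=\inf_{\hat f}\ \sup_{\mathscr M}\ E\,[\hat f-f_T(x)]^2,$$

where $\hat f$ runs over all estimates based on $X_1,\dots,X_n$.

A *window* is a set of $m+1$ consecutive integers. Let $D$ be the largest value of $|T\cap w|$ over windows $w$. A set $T\cap w$ with $D$ elements is called a *cluster*.

Consider windows $w_1,\dots,w_q$, $q\ge2$, in increasing order, such that the sets $T\cap w_a$ are disjoint clusters. Put $o_a=|w_a\cap w_{a+1}|$ for $1\le a<q$, and $o_0=o_q=\infty$. The windows form a *relay* if every $o_a$ is positive and

$$\sum_{a=1}^q\alpha_a<\frac1{2s+D},\qquad\text{where}\quad \alpha_a=\frac1{\min(o_{a-1},o_a)}. \tag{5}$$

Let $R$ be the largest number of windows in a relay, with $R=1$ if there is no relay. The meaning of (5) will emerge in §5. It allows each overlap to have so many distinguishable states that a typical visit to one of them is not repeated in the sample.

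We use the abbreviations

$$J=\frac{\log n}{2s+D},\quad \epsilon=2^{-sJ},\qquad J_*=\Big\lceil\frac{\log(n\log n)}{2s+D}\Big\rceil,\quad \epsilon_*=2^{-sJ_*}.$$

Thus the two orders in (1) are $\epsilon^2=2^{DJ}/n$ and $(\log n)^R\epsilon_*^2$.

The vectors of $m$ successive observations form an ordinary Markov sequence whose $m$ step transition density lies between $L^{-m}$ and $L^m$. It satisfies Doeblin's condition $D_0$, and hence the condition $G_2$ of [10]. Its unique stationary density $\pi$ is a mixture of $m$ step transition densities. So $L^{-m}\le\pi\le L^m$ and $\|\pi\|_s\le C$.

Let $K=\{\min T-m,\dots,\max T+m\}$ and $k=|K|$, and let $F$ be the density of $X_K$. Convergence to $\pi$ in total variation is uniformly geometric [4]. Since $p$ is bounded, the conditional density of $X_{K+j}$ given $X_K$ converges to $F$ uniformly and geometrically. On summing covariances we find, for any square integrable $\phi$,

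$$\operatorname{var}\Big[\frac1{n'}\sum_{j=1}^{n'}\phi(X_{K+j})\Big]\le\frac C{n'}\int\phi^2 . \tag{6}$$

Such an average, with $n'$ of order $n$, will be called a *sample mean* of $\phi$.

## 4 REMARKS ON THE FACTORIZATION OF THE DENSITY

We have $F=\prod_w\varphi_w$, the product being over the windows in $K$. Here $\varphi_w$ is the transition density in the variables of $w$, with $\pi$ absorbed into the first factor. Thus $\varphi_w\ge c$ and $\|\varphi_w\|_s\le C$. Take the degree in §2 to be $ks_0$. The times in $H=K\setminus T$ will be called *hidden*.

Let $B\subset T$ and let $i=(i_t,\ t\in B)$ be a vector of positive integers with sum $|i|$. Writing $z$ for the coordinates outside $B$, put

$$\Delta_i(y_B)=\prod_{t\in B}\Delta_{i_t}(x_t,y_t),\qquad \Delta_iF(z)=\int\Delta_i(y_B)F(y_B,z)\,dy_B .$$

Suppose $B$ is a disjoint union of clusters $S_1,\dots,S_q$, listed from left to right. The clusters are then determined by $B$. Let $i^a$ be the restriction of $i$ to $S_a$, let $h_a$ be its largest entry, and let $|h|=\sum h_a$. Define

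$$G_{a,w}(z)=\frac{\Delta_{i^a}\varphi_w(z)}{\varphi_w(x_{S_a},z)},\qquad G_a=\sum_{w\supset S_a}G_{a,w}.$$

A window containing $S_a$ contains no other point of $T$. Hence $G_a$ depends only on $i^a$ and on hidden coordinates lying between $S_{a-1}$ and $S_{a+1}$. Applying (4) in a coordinate of level $h_a$, and (3) in the others, we get

$$|G_{a,w}|\le C2^{-sh_a},\qquad |G_{a,w}(z)-G_{a,w}(z')|\le C2^{-sh_a}\big(2^{h_a}|z-z'|\big)^\gamma. \tag{7}$$

**Lemma.** *Let $B$ be nonempty and let $i_t>V$ for all $t\in B$, where $V$ is a positive integer. Then*

$$\Big|\Delta_iF(z)-F(x_B,z)\prod_aG_a(z)\Big|\le C|i|^k\,2^{-s|i|/D-cV}, \tag{8}$$

*where the product is read as zero if $B$ is not a disjoint union of clusters.*

Fix $z$. Only the cube of level $V$ containing $x_B$ matters. For $j\ge V$, approximate $\varphi_w(\cdot,z)$ on each subcube of level $j$ by its Taylor polynomial of degree $s_0$ about the lower corner. Let $\varphi_{w,0}$ be the approximation of level $V$. For $j>V$ let $\varphi_{w,j}$ be the difference between those of levels $j$ and $j-1$. Then $|\varphi_{w,j}|\le C2^{-sj}$, and $F$ is the sum of the products $\prod_w\varphi_{w,j_w}$. Call $w$ *active* in such a product if $j_w>0$.

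The product is annihilated by $\Delta_i$ unless each $t\in B$ lies in a window with $j_w\ge i_t$. Assign each $t$ to one such window. No window receives more than $D$ points. If some active window receives fewer, then $D\sum j_w\ge|i|+V$. The sum of all terms of this kind is within the bound (8).

In the remaining terms $B$ is a disjoint union of clusters and there is exactly one active window $w_a\supset S_a$ for each $a$. Fix these windows and sum over $j_{w_a}\ge h_a$. The factor belonging to $w_a$ is then $O(2^{-sh_a})$, and it has the same image under $\Delta_{i^a}$ as $\varphi_{w_a}$. Each inactive factor differs from $\varphi_w(x_B,z)$ by $O(2^{-\gamma V})$. These terms therefore contribute

$$F(x_B,z)\prod_aG_{a,w_a}(z)+O(2^{-s|h|-\gamma V}).$$

Since $D|h|\ge|i|$, summing over the choices of windows proves the Lemma.

## 5 A LOWER BOUND FOR ALL ESTIMATES

Let the coordinates of $x$ be distinct points of $(0,1)$. We construct a random member of $\mathscr M$ that depends on a sign $\tau$. The sign will have a large effect on $f_T(x)$ but little effect on the distribution of the sample.

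Suppose first that $R\ge2$. Take a relay $w_1,\dots,w_R$ with clusters $S_a$ and overlaps $O_a=w_a\cap w_{a+1}$. Put $O_0=O_R=\emptyset$ and $E_a=O_{a-1}\cup S_a\cup O_a\subset w_a$. With $\alpha=\sum\alpha_a$ and a small $\eta>0$, let

$$h_a=\lfloor(\alpha_a/\alpha-\eta)J_*\rfloor,\qquad \lambda_a=\min(h_a,h_{a+1}),\qquad M=J_*-\sum h_a .$$

Then $M$ is of order $\log n$. Both $\alpha_a$ and $\alpha_{a+1}$ are at least $1/o_a$, and $1/\alpha>2s+D$ by (5). We can therefore fix $\beta\in(0,1)$ and then $\eta$ so that

$$2^{o_a\lambda_a}\ge n^{1+\beta}\quad(1\le a<R),\qquad 2^{(2s+D)M}\le n^{\beta/2}. \tag{9}$$

For $t\in S_a$ let $I_t$ be the interval with centre $x_t$ and radius $2^{-h_a}$. For the times $t$ in the overlaps choose fixed disjoint dyadic intervals $I_t$ whose closures contain no coordinate of $x$. For large $n$ all the $I_t$ are disjoint, and $x_t\notin I_{t'}$ when $t\ne t'$. Divide $\prod_{t\in O_a}I_t$ into cubes of level $\lambda_a$, called the *cells* of the $a$th overlap.

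Let $\psi$ be an infinitely differentiable function with support in $(-1,1)$, equal to one near the origin and with integral zero. Put

$$\psi_{a,j}=\prod_{t\in S_a}\psi\big(2^{h_a+j}(y_t-x_t)\big)\qquad(0\le j\le M).$$

On each cell let $\chi_a(y_{O_a})$ be the product of copies of $\psi$ rescaled to the sides of the cell. Let $\chi_a$ vanish off the cells, and put $\chi_0=\chi_R=1$.

Choose an odd $N$ with $RM<N\le RM+2$. Attach to every cell, independently, a vector of $N$ independent fair signs indexed modulo $N$. Write $\sigma_a$ for the vector attached to the cell containing $y_{O_a}$, and define

$$\xi_{1,j}=\tau\sigma_1(j),\qquad \xi_{R,j}=\sigma_{R-1}(M-j),$$

$$\xi_{a,j}=\operatorname{sgn}\sum_{l\bmod N}\sigma_{a-1}(l)\,\sigma_a(l+j)\qquad(1<a<R).$$

Let $E_\sigma$ denote expectation over the signs. Let $N\mu$ be the mean absolute value of a sum of $N$ fair signs, so that $\mu$ is of order $(\log n)^{-1/2}$. For $1<a<R$, symmetry gives

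$$E_\sigma[\sigma_{a-1}(l)\,\xi_{a,j}\mid\sigma_a]=\mu\,\sigma_a(l+j).$$

Using this from left to right, we obtain

$$E_\sigma\prod_{a=1}^R\xi_{a,j_a}=\begin{cases}\tau\mu^{R-2}&\text{if }\sum j_a=M,\\0&\text{otherwise.}\end{cases} \tag{10}$$

The perturbations are

$$g_a(y_{E_a})=\kappa\,\chi_{a-1}\chi_a\sum_{j=0}^M2^{-s(h_a+j)}\,\psi_{a,j}\,\xi_{a,j}, \tag{11}$$

with $\kappa$ a small constant.

We claim that $\|g_a\|_s\le C\kappa$. Consider a derivative of order $d$ of the $j$th term, with $d'$ of the differentiations in the overlap variables. It is at most $C\kappa2^{(d-s)(h_a+j)-d'j}$. These bounds are summable for $d\le s_0$. If $\gamma<1$, the increments of the derivatives of order $s_0$ over a distance $\delta$ sum to at most

$$C\kappa\sum_h\min(2^{-\gamma h},\,2^{(1-\gamma)h}\delta)\le C\kappa\delta^\gamma .$$

If $\gamma=1$, it suffices to bound the derivatives of order $s$. For $d'\ge1$ the sum is again geometric. For $d'=0$ only boundedly many terms are nonzero at any point, since $\psi$ is constant near the origin. This proves the claim.

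Give $X_1,\dots,X_n$ the density

$$\prod_{(\nu,a):\ \nu+E_a\subset[1,n]}\big(1+g_a(y_{\nu+E_a})\big). \tag{12}$$

We call the integers $\nu$ *shifts*. The last elements of the sets $E_a$ are distinct and the $I_t$ are disjoint. So at most one factor containing $y_n$ differs from one, and these factors multiply to $1+\sum g_a$. This has integral one in $y_n$. The same is true of $y_1$. The densities (12) thus define a stationary Markov sequence of order $m$, whose transition density is one plus a sum of translates of the $g_a$. It belongs to $\mathscr M$ when $\kappa$ is small.

Partition $[0,1]$ into the intervals $I_t$ for $t\in\bigcup S_a$, the subintervals of level $\lambda_a$ of the $I_t$ for $t\in O_a$, and the remainder. The *label* of an observation is the set of the partition that contains it. Each $g_a$ has integral zero, in each of its variables, over each set of the partition. Integrating (12) from the last variable to the first shows that the labels are distributed as those of independent uniform variables, whatever the signs and $\tau$ may be.

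Given the labels, (12) is the conditional density with respect to the uniform distribution. If $X_l\in I_t$, then $X_l$ can enter a factor different from one only for the shift $\nu=l-t$. Hence, given the labels, different shifts involve disjoint sets of variables. The factors of any one shift integrate to one.

*The value of the density.* In computing $f_T(x)$, factors with $\nu\ne0$ that involve a time of $T$ equal one. The other factors with $\nu\ne0$ integrate out, given the labels of the hidden variables. Now expand $\prod(1+g_a)$. A nonempty proper subset of the $g_a$ contains the variables of some overlap exactly once, so its product has integral zero. It follows that

$$f_T(x)-1=b\,\kappa^R\sum_{j_1,\dots,j_R}2^{-s(J_*-M+\sum j_a)}\ \overline{\textstyle\prod_a\xi_{a,j_a}}.$$

Here $b>0$ does not depend on $n$, and the bar is the average over all choices of one cell for each overlap.

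Choices with no cell in common give independent terms. By (9) each average has variance $O(1/n)$, so the standard deviation of $f_T(x)$ is $O(\epsilon_*2^{sM}n^{-1/2})=o(\epsilon_*)$. The number of solutions of $\sum j_a=M$ is of order $(\log n)^{R-1}$. By (10), with probability tending to one,

$$\tau\,(f_T(x)-1)\ge c\kappa^R(\log n)^{R/2}\epsilon_* . \tag{13}$$

*The distribution of the sample.* Join two shifts $\nu\ne\nu'$ if $X_{\nu+O_a}$ and $X_{\nu'+O_a}$ lie in the same cell for some $a$. This graph is determined by the labels. Different components involve different variables and different sign vectors. Given the labels, the average of (12) over the signs is therefore a product of probability densities $\ell_\tau$, one for each component.

Call a component *complete* if for every $a$ it contains a shift $\nu$ with $X_{\nu+t}\in I_t$ for all $t\in S_a$. We count components by means of spanning trees. All the events concerned require observations $X_{\nu+t}$ to lie in $I_t$. If two different pairs $(\nu,t)$ refer to the same observation, the requirements are incompatible. Otherwise the labels involved are independent. By (9), each new vertex of a tree then costs a factor of at most $n^{-1-\beta}$ in probability.

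It follows that the expected number of trees with $v$ vertices is at most $C_vn^{1-(v-1)\beta}$. So, with probability tending to one, every component has at most $v_0=\lceil 1/\beta\rceil+1$ vertices. In the same way, the expected number of complete components with between $2$ and $v_0$ vertices is at most

$$Cn^{1-\beta}\,2^{-D(J_*-M)}. \tag{14}$$

Expand $\ell_\tau$ into expectations of products of the perturbations. Reversing all the signs of the $a$th overlap reverses $g_a$ and $g_{a+1}$ and nothing else. A product therefore has expectation zero unless the numbers of its factors of the $R$ types all have the same parity. It depends on $\tau$ only if these numbers are all odd. Hence $\ell_+=\ell_-$ unless the component is complete. For a complete component with at most $v_0$ vertices,

$$|\ell_+-\ell_-|\le C\prod_a\sup|g_a|\le C2^{-s(J_*-M)}.$$

On such components $\ell_\pm\ge c$, so the squared Hellinger distance is at most a constant times the conditional mean square of $\ell_+-\ell_-$. By (14) and (9), the components with between $2$ and $v_0$ vertices contribute $O(n^{-\beta/2})$ to the expected sum of squared Hellinger distances.

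For a component consisting of one shift, $\ell_\tau=1+E_\sigma\prod g_a$, or $\ell_\tau=1$ if the shift is cut off by an end of the sample. If $\sum j_a=\sum j'_a=M$, then

$$\int\Big|\prod_a\psi_{a,j_a}\psi_{a,j'_a}\Big|\le C\,2^{-DJ_*}\,2^{-D\sum|j_a-j_a'|/2}.$$

By (10), the expected contribution of these components is at most

$$Cn\int\Big(E_\sigma\prod_a g_a\Big)^2\le C\kappa^{2R}\,n\,\mu^{2R-4}(\log n)^{R-1}\,2^{-(2s+D)J_*}\le C\kappa^{2R}. \tag{15}$$

The total variation distance between two product measures is at most the square root of the sum of the squared Hellinger distances of their factors [13]. Apply this given the labels and take expectations. For small $\kappa$ and large $n$, the distributions of the sample under $\tau=1$ and $\tau=-1$ are within total variation distance $1/2$. For any estimate $\hat f$, one of the two values of $\tau$ therefore has $\tau(\hat f-1)\le0$ with probability at least $1/4$. Together with (13) this gives $\mathscr E_n(x)\ge c(\log n)^R\epsilon_*^2$.

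If $R=1$, take any cluster $S$, put $h=\lceil J\rceil$, and use in (12) the single perturbation

$$g_1=\tau\kappa2^{-sh}\prod_{t\in S}\psi\big(2^h(y_t-x_t)\big).$$

There are no cells, and every shift is a component. Now $f_T(x)=1+\tau\kappa2^{-sh}$, and (15) is replaced by $Cn\int g_1^2\le C\kappa^2$. We have proved the following result.

**Theorem 1.** *Let $m\ge1$, $s>0$ and $L>1$, and let $T$ be a finite nonempty set of times, with $D$ and $R$ as in §3. Let $x\in(0,1)^T$ have distinct coordinates. There is a $c>0$ such that, for all large $n$,*

$$\mathscr E_n(x)\ge\begin{cases}c\,n^{-2s/(2s+D)}&\text{if }R=1,\\ c\,(\log n)^R(n\log n)^{-2s/(2s+D)}&\text{if }R\ge2.\end{cases}$$

## 6 ESTIMATES THAT ATTAIN THE BOUND

Now let $x$ be any point of $[0,1]^T$. Errors are measured in root mean square, so that they may be added. An error that is $O(\epsilon n^{-c})$ is called *negligible*. A sum of $(\log n)^C$ uniformly negligible errors is negligible.

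Divide the sample into $r+1$ consecutive stretches of nearly equal length. By the bounds on $p$ and $\pi$, their joint density is at most $L^{2mr}$ times the product of their densities. In bounding a mean square error we may therefore treat them as independent.

From the first stretch form a histogram estimate $\hat F$ of $F$, with side of order $n^{-1/(4k)}$ and truncated to $[L^{-k},L^k]$. Summing (6) over its boxes shows that $E\sup|\hat F-F|^2\le Cn^{-c}$. All sample means below are taken over the other stretches.

*Reduction to products.* Let $A\ge2r$ be a large integer. Put $V_j=A^j\lfloor A^{-r-1}J\rfloor$ for $0\le j\le r+1$, and $V_{r+2}=\lceil\log n\rceil$. Applying $P_{V_{r+2}}$ in every coordinate changes $f_T(x)$ by $O(n^{-s})=O(\epsilon)$. In each coordinate write

$$P_{V_{r+2}}=P_{V_0}+\sum_{j=1}^{r+2}(P_{V_j}-P_{V_{j-1}})$$

and multiply out. There are boundedly many products, and it is enough to estimate the contribution of one.

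In this product some index $j$ with $1\le j\le r+1$ is not used. Put $U=V_{j-1}$ and $V=V_j=AU$. Let $B$ be the set of times whose factor has index greater than $j$. The other factors form a kernel $\mathcal K(y_{T\setminus B})$ with $\int|\mathcal K|\le C$ and $\int\mathcal K^2\le C2^{rU}$. The contribution is the sum of

$$\theta_i=\int\mathcal K\,\Delta_iF$$

over a rectangular set of indices $i$ with entries in $(V,V_{r+2}]$.

When $B$ is a disjoint union of $q\ge1$ clusters, put $u_a=Dh_a-|i^a|$ and $u=\sum u_a$. Call $i$ *regular* if this is the case and every $u_a\le4rU$. Let $e(i)=2|i|+u$ for regular $i$, and $e(i)=2|i|$ otherwise. Put $e_0=2DJ-4rU$.

If $e(i)\le e_0$, estimate $\theta_i$ by the sample mean of $\mathcal K\Delta_i$. It is unbiased, and by (6) its variance is at most $C2^{|i|+rU}/n\le C\epsilon^22^{-rU}$. The error is negligible. This covers the case $B=\emptyset$.

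If $e(i)>e_0$, then $|i|\ge DJ-CU$. The bound in (8) is then at most

$$C\epsilon(\log n)^k\,2^{CU-cV}.$$

The root mean square of $2^{-s|i|/D}\sup|\hat F-F|$ has a bound of the same form, since $V\le\log n$. The constants in the exponent do not depend on $A$. We fix $A$ so large that these errors, and the others of this form below, are negligible.

By the Lemma, $\theta_i$ is now negligible unless $B$ is a disjoint union of clusters. In that case it may be replaced by

$$\vartheta_i=\int W\prod_{a=1}^qG_a\,dy_H,\qquad W(y_H)=\int\mathcal K\,F(x_B,y_{K\setminus B})\,dy_{T\setminus B}. \tag{16}$$

The function $W$ is bounded and $\gamma$-Hölder. If $i$ is not regular, then $D|h|>DJ+2rU$, and $\vartheta_i$ is negligible by (7). It remains to estimate the sum $\Theta$ of the $\vartheta_i$ over regular $i$ with $e(i)>e_0$.

Define $\hat W$ from $\hat F$ as in (16). For regular $i$ let $\hat\vartheta_i$ be the sample mean of

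$$\Delta_i(y_B)\,\hat W(y_H)\big/\hat F(x_B,y_{K\setminus B}). \tag{17}$$

By the Lemma its bias, given $\hat F$, is at most $C\delta2^{-s|i|/D}$, where

$$\delta=(\log n)^k2^{-cV}+\sup|\hat F-F|.$$

The functions (17) are orthogonal. By (6), any sum of the $\hat\vartheta_i$ has conditional variance at most $C\sum2^{|i|}/n$.

*The case $q\le R$.* Put $\rho=2^{-s/(2D)}$ and consider the polynomial

$$\Phi(\zeta)=\sum_{i\text{ regular}}\vartheta_i\,(\zeta/\rho)^{e(i)}=\sum_lc_l\zeta^l .$$

It has degree $O(\log n)$, and $\Theta=\sum_{l>e_0}c_l\rho^l$. The regular indices form a product set over the clusters. Hence

$$\Phi(\zeta)=\int W\prod_a\Phi_a(\zeta,\cdot)\,dy_H,\qquad \Phi_a=\sum_{i^a}G_a\,(\zeta/\rho)^{2Dh_a-u_a}.$$

By (7) the coefficient of a term of $\Phi_a$ is $O(2^{-su_a/(2D)})$. The differences $h_a-i_t$, together with the power of $\zeta$, determine $i^a$. So all coefficients of $\Phi_a$ are bounded by a constant.

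Let $\hat c_l$ be obtained from $c_l$ by replacing $\vartheta_i$ with $\hat\vartheta_i$. For given differences $h_a-i_t$ there are $O((\log n)^{q-1})$ indices with $e(i)=l$, and for these $2^{|i|}=2^{(l-u)/2}$. Therefore

$$\operatorname{var}(\hat c_l\rho^l\mid\hat F)\le C(\log n)^{q-1}2^{l/2}/n . \tag{18}$$

The conditional bias of $\hat c_l$ is at most $C\delta2^{CU}(\log n)^r$. Its root mean square is $O(n^{-c})$, and it is negligible after multiplication by $\rho^l$ when $l>e_0$.

If $q=1$, estimate $\Theta$ by the sum of $\hat c_l\rho^l$ over $e_0<l\le2DJ$. The $c_l$ are bounded, so the omitted terms are $O(\epsilon)$. By (18) the whole error is $O(\epsilon)$.

If $q\ge2$, take the sum as far as $l_*=2DJ_*$. For $l\le l_*$, (18) bounds the conditional standard deviation of $\hat c_l\rho^l$ by

$$C(\log n)^{q/2}\,\epsilon_*\,2^{-(l_*-l)/4}. \tag{19}$$

This part of $\Theta$ is thus estimated with error $O((\log n)^{q/2}\epsilon_*)$. For the remaining terms, the bound $|c_l|\le C(\log n)^{q-1}$ is too weak when $q\ge3$. We shall extrapolate them from the others.

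Let $\|\cdot\|$ denote the $L^{2/q}$ quasi-norm on the unit circle. The functions $\Phi_a$ with $a$ odd depend on disjoint sets of hidden variables, and so do those with $a$ even. The Schwarz inequality gives

$$|\Phi(\zeta)|\le C\prod_a\Big(\int|\Phi_a(\zeta,\cdot)|^2dy_H\Big)^{1/2}.$$

Hölder's inequality on the circle and Parseval's relation then yield

$$\|\Phi\|\le C(\log n)^{q/2}. \tag{20}$$

Write $\Phi=\Phi^-+\Phi^+$, where $\Phi^-$ contains the powers up to $l_*$, and let $\hat\Phi^-=\sum_{l\le l_*}\hat c_l\zeta^l$. Since $\rho^{l_*}=\epsilon_*$, (19) and the bound on the bias show that

$$Y=\max_{|\zeta|=1}|\hat\Phi^--\Phi^-|$$

has root mean square $O((\log n)^{q/2})$.

Enumerate the polynomials with rational coefficients that contain only powers above $l_*$. Let $\Psi$ be the first for which $\|\hat\Phi^-+\Psi\|$ is within one of its infimum. Comparison with $\Phi^+$ and the quasi-triangle inequality give

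$$\|\Psi-\Phi^+\|\le C(\|\Phi\|+Y+1).$$

The function $|\zeta^{-l_*}(\Psi-\Phi^+)|^{2/q}$ is subharmonic. Its value at $\rho$ is therefore at most $(1+\rho)/(1-\rho)$ times its mean on the circle. Hence

$$|\Psi(\rho)-\Phi^+(\rho)|\le C\epsilon_*(\|\Phi\|+Y+1).$$

Adding $\Psi(\rho)$ to the partial sum gives an estimate of $\Theta$ with error $O((\log n)^{q/2}\epsilon_*)$.

*The case $q>R$.* We show that $\Theta$ can be estimated with error $O(\epsilon)$. For a regular index put $\lambda_a=\min(h_a,h_{a+1})$ and

$$d=\big||i|-DJ\big|+u,\qquad \omega=\min\Big\{V,\ \min_{w_a\supset S_a}\ \max_{1\le a<q}\big[(2s+D)|h|-o_a\lambda_a\big]\Big\},$$

where the inner minimum is over all choices of the $q$ windows. None of these choices is a relay.

Suppose $\omega<V$ and take windows attaining the minimum. All their $o_a$ are positive, so $\alpha=\sum\alpha_a\ge1/(2s+D)$. By the definition of $\omega$,

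$$h_a\ge\alpha_a\big[(2s+D)|h|-\omega\big]\ge\alpha_a|h|/\alpha-\alpha_a\omega .$$

The numbers $h_a-\alpha_a|h|/\alpha$ have sum zero. It follows that $\omega\ge0$ and that each of them is at most $q\omega$ in absolute value. So for $t<V$ there are at most $C(1+t)^C$ indices with $d+\omega\le t$. The same holds for $t\ge V$, since $V$ is of order $\log n$. Consequently, for each $c>0$,

$$\sum_i2^{-c(d+\omega)}\le C . \tag{21}$$

It is thus enough to estimate each $\vartheta_i$ with error $C\epsilon2^{-c(d+\omega)}$, apart from negligible terms.

If $e(i)\le2DJ$, then $DJ-|i|\ge d/3$, and $\hat\vartheta_i$ has error $C\epsilon2^{-cd}$ apart from its negligible bias. If $e(i)>2DJ$, then $D|h|-DJ\ge d/3$, and by (7) the estimate zero has error $C\epsilon2^{-cd}$. This settles the indices with $d\ge\eta_1\omega$, for any fixed $\eta_1>0$.

Suppose $d<\eta_1\omega$ and put $v=\lfloor\eta_2\omega\rfloor$. The small constants $\eta_1,\eta_2$ will be chosen last. Divide $[0,1]^H$ into cubes $Q$ of level $v$. Replacing $W$ on each cube by the value of $\hat W$ at a corner changes $\vartheta_i$ by $O(2^{-s|h|-\gamma v})$ and a negligible term. So it suffices to estimate the average of $\prod G_a$ over each $Q$. From now on, integrals in hidden variables refer to the uniform probability distribution on $Q$.

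Let $Z_a$ be the set of hidden times between $S_a$ and $S_{a+1}$, with $Z_0=Z_q=\emptyset$. Average $G_{a,w}$ over its variables outside $Z_{a-1}\cup Z_a$. The result is the kernel of an operator $\Gamma_{a,w}$ from functions of $y_{Z_a}$ to functions of $y_{Z_{a-1}}$. With $\Gamma_a=\sum_w\Gamma_{a,w}$, the required average is the number $\Gamma_1\Gamma_2\cdots\Gamma_q$.

On functions of $y_{Z_a}$, let $\mathsf A$ be averaging over cubes of level $\lambda_a+v$, and let $\mathsf E_O$ be averaging over the coordinates outside a set $O$. Let $\Pi_a$ be the orthogonal projection onto the sum of the ranges of $\mathsf E_O\mathsf A$, over all $O\subset Z_a$ with

$$|O|\,\lambda_a\le(2s+D)|h|-\omega. \tag{22}$$

This space is invariant under $\mathsf A$ and every $\mathsf E_O$, so all these projections commute. The rank of $\Pi_a$ is at most

$$C2^{(2s+D)|h|-\omega}\le Cn2^{Cd-\omega}. \tag{23}$$

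For every choice of windows, some overlap $O=w_a\cap w_{a+1}$ satisfies (22). For this $a$ we have $(I-\Pi_a)\mathsf E_O\mathsf A=0$, and so

$$\Gamma_{a,w_a}(I-\Pi_a)\Gamma_{a+1,w_{a+1}}=\Gamma_{a,w_a}(I-\mathsf A)\,(I-\Pi_a)\mathsf E_O\,(I-\mathsf A)\Gamma_{a+1,w_{a+1}}.$$

Apply the second bound in (7) to the factor whose level is $\lambda_a$. The norm of this operator is then seen to be $O(2^{-s(h_a+h_{a+1})-\gamma v})$. Summing over the choices of windows,

$$\Gamma_1(I-\Pi_1)\Gamma_2\cdots(I-\Pi_{q-1})\Gamma_q=O(2^{-s|h|-\gamma v}). \tag{24}$$

Expand the left side. Up to the error (24), $\Gamma_1\cdots\Gamma_q$ is a signed sum of boundedly many products in each of which at least one $\Pi_a$ has been inserted.

Consider one of these products. The inserted projections cut $1,\dots,q$ into at least two segments. Choose orthonormal bases for their ranges, using the constant one at the two ends. The product becomes a product of matrices, one for each segment. The matrix for the segment $a,\dots,b$ has entries $\int\phi\,G_a\cdots G_b\,\phi'$, where $\phi$ and $\phi'$ run through the bases on its left and right.

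Let $B'=S_a\cup\dots\cup S_b$, and let $i'$ be the restriction of $i$ to $B'$. Estimate each entry by the sample mean of

$$|Q|^{-1}1_Q(y_H)\,\Delta_{i'}(y_{B'})\,\phi\,\phi'\big/\hat F(x_{B'},y_{K\setminus B'}),$$

using a different stretch of the sample for each segment. Then multiply the estimated matrices.

Condition on $\hat F$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. By the Lemma applied to $B'$ and Bessel's inequality, the mean of an estimated matrix is within $C\delta2^{-s|i'|/D}$ of the true matrix. The mean has norm at most $C2^{-s|i'|/D}$. The product of the means therefore has negligible error.

Let $\mathsf N$ be the deviation of the estimated matrix from its mean. By (6), for fixed matrices $\mathsf B,\mathsf B'$,

$$E\|\mathsf B\mathsf N\mathsf B'\|_2^2\le Cn^{-1}2^{|i'|+kv}\,\|\mathsf B\|_2^2\,\|\mathsf B'\|_2^2. \tag{25}$$

Expand the estimated product into means and deviations, and consider a term with at least one deviation. Apply (25) successively from left to right. For $\mathsf B'$ take the next factor if it is a mean, and otherwise an identity matrix. Between two deviations the squared norm of this identity is bounded by (23).

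The mean square of the term is then at most $C2^{-2s|i|/D}$ times one factor for each maximal run of consecutive deviations. For a run of $j$ segments whose numbers $|i'|$ have sum $l$, the factor is

$$C\,2^{jkv}\;n^{-1}2^{(2s+D)l/D}\;\big(2^{Cd-\omega}\big)^{j-1}.$$

If the run contains all the segments, then $l=|i|$ and $j\ge2$. If it does not, then $l\le|i|-DV$, and $V\ge\omega$. In both cases the factor is at most $C2^{C(v+d)-\omega}$.

Apart from negligible terms, $\vartheta_i$ has now been estimated with error at most

$$C\epsilon\big(2^{Cd-\gamma v}+2^{C(v+d)-\omega/2}\big).$$

Choose $\eta_2$ small and then $\eta_1$ much smaller. The error is then at most $C\epsilon2^{-c(d+\omega)}$, and (21) completes this case. The two cases together give the following result.

**Theorem 2.** *Let $m\ge1$, $s>0$ and $L>1$, let $T$ be a finite nonempty set of times, and let $x\in[0,1]^T$. There is an estimate, depending on these quantities, whose mean square error is at most a constant times (1), uniformly over $\mathscr M$. If $x\in(0,1)^T$ has distinct coordinates, then (1) is the exact order of $\mathscr E_n(x)$.*

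At such points the kernel rate (2) is best possible exactly when $D=r$, that is, when all the times lie in one window. Otherwise it can be improved by a power of $n$. Since every overlap has at most $m$ elements, there is no logarithm when $m\le4s+2D$, and in particular none for first order sequences.

For two times $0$ and $t>m$, the largest overlap is $\max(2m+1-t,0)$, and (5) asks that it exceed $4s+2$. The exact order for the density of $(X_0,X_t)$ is therefore

$$\begin{cases}n^{-2s/(2s+2)}&\text{if }1\le t\le m,\\ n^{-2s/(2s+1)}(\log n)^{(2s+2)/(2s+1)}&\text{if }m<t<2m-4s-1,\\ n^{-2s/(2s+1)}&\text{if }t>m\text{ and }t\ge2m-4s-1.\end{cases}$$

In the example of §1 we have $D=1$ and $s=2$, and the possible positive overlaps are those with $o_1+o_2\le m$. A relay of two windows exists when $2/m<1/5$, that is, when $m\ge11$. For three windows the sum in (5) is at least $\frac32(1/o_1+1/o_2)\ge6/m$, which rules out $m\le30$. The overlaps $15$ and $16$ give a relay for every $m\ge31$.

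Faster rates under additional structure have been obtained elsewhere. Transition operators with exponentially decaying singular values are treated in [7], and the two step transition density of a linear autoregression is estimated at the parametric rate in [12]. The results above assume no such structure. They do not cover unknown $m$ or $s$, or unbounded state spaces, and the lower bound has been proved only at interior points with distinct coordinates.
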